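# The Depth of Unwarping in Dynamic Sampling Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deformable convolutions and related architectures can be built from a single operator, warping, whose backward pass acts as its inverse in the area-preserving continuous case. In this paper we determine how many warping layers are needed to compute that backward pass, known as unwarping. We consider $n\times n$ images and networks which alternate sampling layers with arbitrary local functions of $B$ pixels, and we set $\lambda=\log n/\log B\ge4$. The optimal depth is $\Theta(\lambda)$ for pixel permutations, $\log_2\lambda+O(1)$ for warps with a fixed bi-Lipschitz bound, and $\log_2\log_2\lambda+O(1)$ when second derivatives are also bounded at the scale of the image. The last two constructions use one offset per layer and a number of channels independent of $n$. Their depths are exponentially below the usual iteration bounds for fixed-point and Newton inversion, respectively. The lower bounds allow unlimited width and hold for area-preserving warps. In the first two cases they also survive $n^{2-\alpha}$ bits of arbitrary global context, for any fixed $\alpha>0$. Conversely, two multi-offset unwarping layers reproduce any warp in these classes.

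## 1. Introduction

Many vision models read their feature maps at learned positions [2, 3, 4]. Morle and Zaffino [1] showed that the sampling step of each of these models can be assembled from a fixed number of copies of one operator, $y(t)=x(t+\varepsilon(t))$, which they call warping. They also showed that the backward pass of a bijective continuous warp inverts it up to a Jacobian factor. This led them to try the backward pass as a layer of its own, called unwarping, for which they report no major empirical benefit. The same operation is known elsewhere as splatting [5].

We ask whether their unification extends to this operation. A warp lets each pixel choose where to read, while unwarping requires each pixel to find out who has read from it. We show that no fixed number of warps and local layers can do this at all resolutions, even for smooth area-preserving deformations. For a fixed local window, the required number of layers is

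$$\log_2\log_2 n+O(1)$$

for bi-Lipschitz warps, and

$$\log_2\log_2\log_2 n+O(1)$$

when the warp also has bounded second derivatives at image scale. Bounding any fixed number of further derivatives changes only the additive constant. These results concern representation: local layers may be arbitrary functions, and sampling positions may lie anywhere in the image.

### 1.1. Inversion of Deformation Fields

The standard way to invert a deformation by sampling is the iteration $v\leftarrow w-\varepsilon(v)$ of Chen et al. [6]. It is used in rendering [7] and as a network layer [9], and feedback control enlarges its region of convergence [8]. Each iteration costs one warp. When $\varepsilon$ is a contraction, linear convergence gives pixel accuracy after $O(\log n)$ warps. For smooth fields and a good starting point, Newton's method needs $O(\log\log n)$ steps. Scaling and squaring [10] composes fields by doubling, but it starts from a velocity field, which is not available here. Our constructions remove one further logarithm from each of these bounds, and neither needs a contraction.

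### 1.2. Parallel Computation

A sampling network resembles a concurrent-read, owner-write parallel machine [11]. Nisan [12] showed that time on such a machine, with unlimited processors, is logarithmic in decision tree depth up to constant factors. This is the closest earlier result, and it explains why a logarithm can be saved.

It does not give our bounds. Its simulation assigns processors to the nodes of a decision tree, whereas we have one lookup per pixel per layer to serve all $n^2$ outputs. Its lower bound counts the inputs that are read, which gives only a constant for our two regular classes once $B\ge\log n$. We instead share search steps between pixels, and we bound the adaptivity of the network. The doubling step itself is classical pointer jumping [13], which has also been applied to transformers [14]. A one-dimensional relative of our problem is merging, which takes $\Theta(\log\log n)$ rounds of $n$ parallel comparisons [15, 16].

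### 1.3. Inversion with Global Information

Pooled features and normalization statistics act as advice shared by all pixels. Inverting a permutation with advice was studied by Yao [17]. Our permutation bound is essentially a consequence of that line of work, and we include it as a baseline. To handle global context we use the multi-instance argument of Aaronson [18], in the form used for salted problems by Chung et al. [19].

## 2. Unwarping

Let $n$ be a power of two and $\Omega=\{0,\dots,n-1\}^2$. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the induced operator norms. Logarithms are to base two.

As in [1], the interpolation kernel satisfies $\varphi(0)=1$ and $\varphi(t)=0$ for $|t|\ge1$. For $t\in\mathbb R^2$ we put $\varphi(t)=\varphi(t_1)\varphi(t_2)$. Given sampling positions $f(v)=v+\varepsilon(v)$, warping and unwarping are

$$
(W_fx)(v)=\sum_{w\in\Omega}x(w)\,\varphi(f(v)-w),\qquad
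(W_f^{\top}g)(w)=\sum_{v\in\Omega}g(v)\,\varphi(f(v)-w). \tag{1}
$$

We call $(v,w)\in\Omega^2$ a *match* if $|f(v)-w|<1$. Only matches contribute to equation (1). We take $g$ to have one channel, since further channels can share the same lookups.

We consider three classes of warps.

- $\mathcal P$ consists of the permutations of $\Omega$. For these, $W_f$ is an orthogonal matrix.
- $\mathcal F_1(M)$ consists of the maps $f:\Omega\to\mathbb R^2$ with $M^{-1}|u-v|\le|f(u)-f(v)|\le M|u-v|$.
- $\mathcal F_r(M)$, for an integer $r\ge2$, consists of the restrictions of $C^r$ maps on $[0,n-1]^2$ which satisfy the same inequalities there, together with $\|D^jf\|\le Mn^{1-j}$ for $2\le j\le r$.

The last condition says that the derivatives are bounded by $M$ after the image is rescaled to unit size.

### 2.1. Computing Unwarping in Neural Networks

Let $B=(2R+1)^2$ for an integer $R\ge1$. We assume throughout that $\lambda=\log n/\log B\ge4$. The input at pixel $v$ is $(f(v),g(v))$, and there are two kinds of layers.

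A *local layer* computes at each pixel an arbitrary function of the features at no more than $B$ pixels. The function and the pixels may depend on the position and the layer, but not on the input. A *sampling layer* reads at most $B$ positions from the channels of each pixel, interpolates the feature map at those positions, and appends the results.

A network of *depth* $m$ has $m$ sampling layers, with local layers before, between and after them. Its width is unrestricted. This covers SelfWarp blocks [1], deformable convolutions and skip connections, provided that $B$ bounds the number of sampling points and the total receptive field between consecutive sampling layers.

A network has *$S$ bits of context* if all its local layers also receive a common $S$-bit string, which may be any function of the whole input. This covers pooling, normalization statistics and the output of a spatial transformer's localization network, when they are stored at finite precision.

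We write $m^*(\mathcal F)$ for the least depth of a network without context which outputs $W_f^\top g$ for every $f\in\mathcal F$ and every $g$.

## 3. Constructive Analysis

Our constructions use only a small part of this model. Their local layers see a $(2R+1)\times(2R+1)$ window and use arithmetic, comparisons, rounding and position-dependent constants. Their sampling layers use one integer position per pixel, so each pixel copies the channels of one other pixel. We call such a layer a *lookup*. In this section we round $M$ up to an integer.

**Lemma 1.** *For $D\ge1$, $O(1+\log D/\log B)$ lookups give every pixel the channels of all pixels within distance $D$. The number of channels grows by a factor depending only on $D$ and $B$.*

The proof is in Supplement A. Taking $D=n$ gives $m^*(\mathcal P)=O(\lambda)$.

The lemma also reduces unwarping to approximate inversion. Suppose that each $w$ holds an address $u(w)\in\Omega$ such that $|u(w)-v|\le D$ for every match $(v,w)$. We apply Lemma 1 to the input, let $w$ look up $u(w)$, and evaluate equation (1) over the window found there. The result is exact. If $w$ has no match, this gives zero for any address, so such pixels need no further attention.

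### 3.1. Bi-Lipschitz Warps

**Proposition 2.** *Unwarping on $\mathcal F_1(M)$ can be computed with $\log\lambda+O(1+\log M/\log B)$ lookups and a number of channels depending only on $M$ and $B$.*

*Proof.* Put $b=4MB$ and $s_k=b^k$. Let $T$ be the least integer with $s_T\ge n$, so that $T\le\lceil\lambda\rceil$. If $T\le5$, Lemma 1 with $D=n\le b^5$ suffices. Otherwise, $a=\lceil\log T\rceil+2$ satisfies $a<T$.

*A coarse-to-fine search.* Let $[y]_k=s_k\lfloor y/s_k\rfloor$ coordinatewise, and let $\Lambda_k=\Omega\cap s_k\mathbb Z^2$. Define $p_k(w)$ to be the minimizer of $|f(u)-[w]_k|$ over $u\in\Lambda_k$, with all ties broken lexicographically. In particular, $p_T(w)=0$.

For a match $(v,w)$, the candidate $[v]_k$ has

$$|f([v]_k)-[w]_k|\le M(s_k-1)+1+(s_k-1)\le2Ms_k.$$

Since $|f(v)-[w]_k|\le s_k$, it follows that

$$
|f(p_k(w))-[w]_k|\le2Ms_k,\qquad |p_k(w)-v|\le3M^2s_k. \tag{2}
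$$

Hence $p_{k-1}(w)$ lies within $6M^2s_k$ of $p_k(w)$, and can be found by a local search. We will precompute these searches and compose them by doubling.

*Assigning searches to pixels.* Give each level $2\le k\le T$ a target level

$$
\tau(k)=\begin{cases}a,&k>a,\\ 1,&k=a,\\ k-1,&k<a.\end{cases}
$$

A *job* is a triple $(k,u,y)$ with

$$u\in\Lambda_k,\qquad y\in s_{\tau(k)}\mathbb Z^2,\qquad |y-[f(u)]_{\tau(k)}|\le3Ms_k.$$

We index it by $k$, $u$ and $y-[f(u)]_{\tau(k)}$. The set of indices does not depend on $f$.

Each pair $(k,u)$ has at most $(7Ms_k/s_{\tau(k)})^2$ jobs. Also $|\Lambda_k|\le(2n/s_k)^2$ for $k<T$, while $|\Lambda_T|=1$ and $s_T<bn$. The number of jobs is therefore at most

$$
(14Mn)^2\Big(\sum_{j\ge1}b^{-2j}+b^{-2}+Tb^{2-2a}\Big)\le\Big(\frac{28M}{b}\Big)^2n^2\le n^2. \tag{3}
$$

Here we used $Tb^{4-2a}\le1$ and $b\ge36M$. Each index can thus be assigned its own pixel in advance.

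*Initialization.* The state of a job is a pair $(j,u')$ with $u'\in\Lambda_j$, stored together with $f(u')$. Initially $j=k-1$, and $u'$ minimizes $|f(u')-[y]_{k-1}|$ over the points of $\Lambda_{k-1}$ within $6M^2s_k$ of $u$.

To compute these states, one lookup copies the values of $f$ on $\Lambda_1,\dots,\Lambda_{T-1}$ into adjacent contiguous squares. These fit in $\Omega$, since their sides sum to at most $2n/(b-1)$. We apply Lemma 1 with $D=6M^2b$. Each job then looks up the copy of $u$ in the square for $\Lambda_{k-1}$, which holds every value it needs.

*Doubling.* In one round, each job $(k,u,y)$ whose state $(j,u')$ has $j>\tau(k)$ copies the state of the job $(j,u',[y]_{\tau(j)})$. If that job does not exist, it keeps its state. The address can be computed from the stored data, so a round is one lookup.

Let $w$ have a match. Then $J_k=(k,p_k(w),[w]_{\tau(k)})$ is a job, by equation (2) and the inequality $|[w]_{\tau(k)}-[w]_k|\le s_k-s_{\tau(k)}$. Its initial state is $(k-1,p_{k-1}(w))$.

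Whenever $\tau(k)<j<k$ we have $\tau(j)\ge\tau(k)$, and so $[[w]_{\tau(k)}]_{\tau(j)}=[w]_{\tau(j)}$. Thus $J_k$, in state $(j,p_j(w))$, reads from $J_j$. By induction, its state after $i$ rounds is $(j,p_j(w))$ with

$$
j=\begin{cases}\max(k-2^i,\,a),&k>a,\\ \max(a-1-i,\,1),&k=a,\\ k-1,&k<a.\end{cases}
$$

After $a-2=\lceil\log T\rceil$ rounds, every $J_k$ has reached its target. Pixel $w$ now looks up $f(0)$, then $J_T$ to obtain $p_a(w)$, and then $J_a$ to obtain $p_1(w)$. By equation (2), we can finish with $D=3M^2b$. ∎

The two speeds in this construction are what permit a single offset per layer. The coarse levels have few jobs and can afford doubling. The fine levels are traversed one at a time, but there are only about $\log T$ of them, so they finish in the same number of rounds.

### 3.2. Smooth Warps

**Proposition 3.** *Unwarping on $\mathcal F_2(M)$ can be computed with $\log\log\lambda+O_M(1)$ lookups and a number of channels depending only on $M$ and $B$.*

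*Proof.* By Lemma 1 we may assume that $n$ is large in terms of $M$. Let $A(u)$ be the matrix of one-sided differences of $f$ at $u$, computed by the first local layer. Since $\|A(u)-Df(u)\|\le M/n$ and $\|Df(u)^{-1}\|\le M$, we have $\|A(u)^{-1}\|\le2M$.

Let $N(u,y)$ be the Newton step $u+A(u)^{-1}(y-f(u))$, rounded and clipped to $\Omega$. For a match $(v,w)$, Taylor's theorem gives

$$
|N(u,y)-v|\le\frac{M^2}{n}|u-v|^2+2M|y-w|+5M^2. \tag{4}
$$

Let $s$ be the power of two in $[\sqrt n,2\sqrt n)$, let $\Gamma=\Omega\cap s\mathbb Z^2$, and let $[\cdot]$ denote rounding down to $\Gamma$. Define

$$\Pi(u,y)=([N(u,y)],y)\qquad\text{on }\Gamma^2.$$

There are at most $n^2$ such pairs, so each can have its own pixel. One lookup tabulates $\Pi$, and each further lookup composes the table with itself. After $\lceil\log\log\lambda\rceil$ compositions we hold $\Pi^t$ for some $t\ge\log\lambda$.

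For the starting point, let $s'$ be the largest power of two at most $n/(4M^4B)$. Since $B\le n^{1/4}$ and $n$ is large, $s'\ge s$. The grid $\Omega\cap s'\mathbb Z^2$ has at most $8M^4B$ points per side. Copying it into a corner, applying Lemma 1 and looking up that corner gives every pixel all its values in $O_M(1)$ lookups. Pixel $w$ chooses the grid point $u_0$ minimizing $|f(u_0)-w|$. For a match $(v,w)$ this minimum is at most $Ms'$, so $|u_0-v|\le2M^2s'$.

Write $\Pi^i(u_0,[w])=(u_i,[w])$ and $e_i=2M^2|u_i-v|/n$. Then $e_0\le1/B$, and equation (4) gives

$$
e_{i+1}\le\tfrac12e_i^2+16M^4s/n\le\max(e_i^2,\kappa),\qquad \kappa=64M^4/\sqrt n\le1.
$$

Since $B^{-2^t}\le1/n$, we obtain $e_t\le\kappa$, that is, $|u_t-v|\le32M^2\sqrt n$. Pixel $w$ obtains $u_t$ with one lookup and computes $N(u_t,w)$ with another. By equation (4), this point is within $O(M^6)$ of $v$, and Lemma 1 finishes the computation. ∎

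## 4. Statistical Analysis

For the lower bounds we take $f$ to be random, and $g$ to be an independent field of IID uniform signs. A network is *right* at $w$ if its output there has the same sign as $(W_f^\top g)(w)$, with zero counted as positive. Its *accuracy* on a set of pixels is the expected fraction of them at which it is right.

Fix the context string, if there is one. A *node* is a pixel in a given layer, and its *read set* is defined recursively:

- An input node reads its own pixel.
- A local node takes the union of the read sets of its at most $B$ arguments.
- A sampling node takes the union of the read sets of the preceding node at its own pixel and of the at most $4B$ nodes used in its interpolations.

The read set depends on the input. By induction, a node can be evaluated by adaptively inspecting only its read set. Changing the input outside that set changes neither the set nor the value of the node. The read set $I(w)$ of the output at $w$ satisfies

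$$
|I(w)|\le B(5B^2)^m\le B^{3m+1}=:V. \tag{5}
$$

### 4.1. Random Area-Preserving Warps

We construct warps for which the address of a preimage must be discovered one digit at a time. We identify each pixel with the unit square centered on it.

Fix $M>1$, an integer $r\ge1$, and a power of one half $\gamma\le1/8$. Put $q=2B$. Let $\beta$ be the least power of two that is at least $C_0q\gamma^{-r-1}$, where $C_0=C_0(M,r)\ge1$ is chosen in Supplement B. Divide the image into *tiles* whose side $L_0$ is a power of two, with $L_0=n$ when $r\ge2$. Define

$$
b_k=\beta\,(L_0/L_k)^{r-1},\qquad L_{k+1}=L_k/b_k. \tag{6}
$$

Let $T$ be the largest index with $L_T\ge1$. We will only use parameters for which $T\ge1$.

Tiles are cells of level $0$. A cell of level $k<T$ is cut into $b_k^2$ children of side $L_{k+1}$, indexed by digits in $\{0,\dots,b_k-1\}^2$. A child is *inner* if its digit lies in $[2\gamma b_k,(1-2\gamma)b_k)^2$. Tiles are *active*, as are the inner children of active cells. Note that $\gamma b_k$ is an integer and is at least $q$.

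Each cell $Q$ of level $k<T$ receives an independent uniform label $z_Q\in\{0,\dots,q-1\}$. For active $Q$, Supplement B constructs from this label a smooth area-preserving diffeomorphism $\psi_Q$, supported inside $Q$, which translates every inner child by $(z_QL_{k+1},0)$. Let $f_k$ apply all of these maps at level $k$, and set

$$
f=f_0\circ f_1\circ\dots\circ f_{T-1}.
$$

Since $f_k$ preserves every cell of level $k$, the value $f(u)$ depends only on the labels of the cells containing $u$.

**Lemma 4.** *For every choice of labels, $f\in\mathcal F_r(M)$.*

The proof is in Supplement B. The distortion does not accumulate across levels because, near almost every point, all but one of the factors are translations.

Call a pixel $w$ *good* if each of its digits $d_k(w)$, $0\le k<T$, lies in $[3\gamma b_k,(1-3\gamma)b_k)^2$. The good pixels form a fraction $(1-6\gamma)^{2T}$ of each tile. For a good $w$, define a path of active cells by letting $Q_0$ be its tile and

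$$
Q_{k+1}=\text{the child of }Q_k\text{ with digit }d_k(w)-(z_{Q_k},0). \tag{7}
$$

Let $u^*$ have the same position within $Q_T$ as $w$ has within its own cell of level $T$. The translations along the path restore the digits of $w$, so $f(u^*)=w$.

The siblings adjacent to $Q_T$ are also inner. Hence $f$ is a translation on $\{u:|u-u^*|<1\}$, and by injectivity no other pixel is matched to $w$. Therefore

$$
(W_f^\top g)(w)=g(u^*). \tag{8}
$$

### 4.2. Discovery of Digits

The next lemma shows that a sampling layer can roughly double the number of digits discovered, while reading many pixels in parallel contributes only an additive gain.

**Lemma 5.** *Fix a good pixel $w$, the context string, and the input on all other tiles. For a network of depth $m$,*

$$\Pr[u^*\in I(w)]\le B^{5\cdot2^m-T}.$$

*Proof.* Generate the labels in two stages. First draw an IID background labelling. Then draw independent uniform $Z_0,\dots,Z_{T-1}$, and follow equation (7) while replacing the label of $Q_k$ by $Z_k$. The resulting labelling is again IID uniform. Condition on everything except the $Z_k$, and let $\mathcal G_k$ be the $\sigma$-field generated by $Z_0,\dots,Z_{k-1}$.

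For a pixel $u$, set

$$\sigma(u)=\min\big(\{k:u\notin Q_k\}\cup\{T\}\big).$$

For a node, let $\sigma$ be the maximum of $\sigma(u)$ over its read set, or zero if that set is empty. We show by induction over layers that every node has three properties: $\sigma$ is a stopping time, the value of the node is $\mathcal G_\sigma$-measurable, and

$$
\mathbb E\big[B^{(\sigma-k)_+}\mid\mathcal G_k\big]\le Y\qquad(0\le k\le T) \tag{9}
$$

for a constant $Y$ attached to the layer. Splitting according to its value shows that equation (9) then also holds with a stopping time in place of $k$.

*Input nodes.* The cell $Q_k$ is $\mathcal G_k$-measurable, so $\sigma(u)$ is a stopping time. The input at $u$ involves only $Z_0,\dots,Z_{\sigma(u)-1}$. At each step at most one label keeps $u$ on the path, so

$$\Pr[\sigma(u)>k+j\mid\mathcal G_k]\le(2B)^{-j}.$$

We may therefore take $Y=B+\sum_{j\ge1}B^{j+1}(2B)^{-j}=2B$.

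*Local layers.* Here $\sigma$ is the maximum of at most $B$ stopping times, and the first two properties are inherited. Bounding the maximum of the exponentials by their sum replaces $Y$ by $BY$.

*Sampling layers.* Let $\rho$ be the stopping time of the preceding node at the same pixel. The nodes $v_1,\dots,v_{4B}$ used for interpolation are chosen $\mathcal G_\rho$-measurably, where we pad the list with the preceding node itself. If $\sigma_i$ is the time attached to $v_i$, then

$$\sigma=\max(\rho,\sigma_1,\dots,\sigma_{4B}).$$

On the event $\rho\le t$, the field $\mathcal G_t$ determines each $v_i$, whether $\sigma_i\le t$, and in that case the value of $v_i$. This proves the first two properties.

With $\rho'=\max(\rho,k)$, we have

$$(\sigma-k)_+=(\rho-k)_++\max_i(\sigma_i-\rho')_+.$$

Conditionally on $\mathcal G_{\rho'}$ the nodes $v_i$ are fixed, so $B$ raised to the last term has expectation at most $4BY$. Applying equation (9) to $\rho$ then shows that $Y$ is replaced by $4BY^2$.

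Let $Y_i$ be the constant after $i$ sampling layers and the following local layer. We have $Y_0=2B^2$ and $Y_{i+1}=4B^2Y_i^2$, so

$$4B^2Y_m=(8B^4)^{2^m}\le B^{5\cdot2^m}.$$

If $u^*\in I(w)$, the output node has $\sigma=T$. Markov's inequality completes the proof. ∎

On the event $u^*\notin I(w)$, reversing the sign of $g(u^*)$ preserves both the event and the output, while it reverses the correct answer in equation (8). Under the conditions of Lemma 5, the network is therefore right at $w$ with probability at most

$$
p=\tfrac12+B^{5\cdot2^m-T}. \tag{10}
$$

### 4.3. Global Context

A shared string can describe a few tiles, but it cannot help on most of them.

**Lemma 6.** *Suppose that the input consists of $\nu$ independent tiles with equally many good pixels, and that the correct answer at a good pixel depends only on its tile. Suppose that, for every fixed context string and every fixed input on the other tiles, the network is right at each good pixel with probability at most $p$. Then with $S$ bits of context, for every integer $k\ge1$, its accuracy on good pixels is at most*

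$$
2^{S/k}\big(p+k(V+1)/\nu\big). \tag{11}
$$

The proof, which follows [18, 19], is in Supplement C.

## 5. Results

Combining the two analyses determines the depth of unwarping.

**Theorem 7.** *Fix $M>1$ and an integer $r\ge2$. In the model of Section 2.1, with $n$ a power of two and $\lambda\ge4$, the optimal depths are as follows. The implied constants depend only on $M$ and $r$.*

| Class of warps | Optimal depth $m^*$ |
|---|---|
| Permutations, $\mathcal P$ | $\Theta(\lambda)$ |
| Bi-Lipschitz, $\mathcal F_1(M)$ | $\log\lambda+O(1)$ |
| Smooth, $\mathcal F_r(M)$ | $\log\log\lambda+O(1)$ |

*For fixed $\alpha\in(0,1)$, the first two rows also hold with $n^{2-\alpha}$ bits of context, with constants that depend on $\alpha$ as well.*

Somewhat shallower networks do little better than guessing.

**Theorem 8.** *In the same setting, fix also $\delta\in(0,1)$. There is a constant $C=C(M,r,\alpha,\delta)$ such that, for each $n$ and $B$, each class below carries a distribution of $f$ under which every network with the stated resources has accuracy at most $1/2+\delta$ on $\Omega$.*

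1. *For $\mathcal P$: depth $m\le\lambda/C-C$ and at most $n^{2-\alpha}$ bits of context.*
2. *For $\mathcal F_1(M)$: depth $m\le\log\lambda-\log\log\lambda-C$ and at most $n^{2-\alpha}$ bits of context.*
3. *For $\mathcal F_r(M)$: depth $m\le\log\log\lambda-C$ and no context.*

*In cases 2 and 3, the distribution is supported on smooth area-preserving diffeomorphisms.*

*Proof of Theorems 7 and 8.* The upper bounds follow from Lemma 1, Propositions 2 and 3, and the inclusion $\mathcal F_r(M)\subseteq\mathcal F_2(M)$.

For the lower bounds, note that $m\ge0$. A large $C$ therefore forces $\lambda$, and hence $n=B^\lambda$, to be large. Below, $c$ denotes positive constants independent of $C$.

When context is allowed, let $L_0$ be the largest power of two at most $n^{\alpha/8}$. There are then $\nu\ge n^{2-\alpha/4}$ tiles, and each of the depth restrictions gives $V\le L_0$. With $k=\lceil n^{2-3\alpha/4}\rceil$, equation (11) bounds the accuracy on good pixels by

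$$
p+O(n^{-\alpha/4}). \tag{12}
$$

For case 1, permute the pixels of each tile independently and uniformly, and call every pixel good. Equation (8) holds with $u^*=f^{-1}(w)$. Until it has been inspected, $u^*$ is uniform among the uninspected pixels of its tile. It therefore belongs to $I(w)$ with probability at most $V/L_0^2\le1/L_0$. Sign reversal gives $p\le1/2+1/L_0$, and equation (12) proves the claim.

For cases 2 and 3, use Section 4.1 with $\gamma$ the largest power of one half at most $\delta/(24\lambda)$. Since $\beta\ge B$, we have $T\le\lambda$. The fraction of pixels that are not good is thus at most $12\gamma T\le\delta/2$. Moreover,

$$\log\beta=O(\log B+\log\lambda)=O(\log B\cdot\log\lambda).$$

In case 2 we apply the construction with $r=1$, which gives

$$T=\lfloor\log L_0/\log\beta\rfloor\ge c\lambda/\log\lambda.$$

In case 3, equation (6) gives

$$\log(n/L_k)=(1+r+\dots+r^{k-1})\log\beta\le r^k\log\beta,$$

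so $T\ge c\log\lambda$. In both cases a large $C$ makes $T$ large and ensures $5\cdot2^m\le T/2$. Equation (10), together with equation (12) in case 2, bounds the accuracy on good pixels by $1/2+\delta/2$. This proves Theorem 8. Taking $\delta=1/4$ gives the first and third lower bounds of Theorem 7.

For the second lower bound of Theorem 7, use the construction with $r=1$ and $\gamma=1/8$. Good pixels still exist, and now $\beta=O(B)$, so $T\ge c\lambda$. If $m\le\log\lambda-C$, equations (10) and (12) show that the accuracy on good pixels is below one. The network therefore fails on some input. ∎

### 5.1. Asymmetry of the Two Passes

The reverse simulation has a cost that does not grow with the image. Define an *unwarping layer* to apply the second operator of equation (1) to several groups of channels, each with its own offsets.

**Proposition 9.** *For $f\in\mathcal F_1(M)$ with $M$ an integer, $W_fx$ can be computed by local layers and two unwarping layers with at most $4M^2$ offsets each. For $f\in\mathcal P$, one offset per layer suffices.*

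*Proof.* Each $v$ that has a match chooses one, say $(v,w)$, and sends $(1,v)$ to $w$ in a channel group indexed by $v\bmod2M$. Two senders to the same pixel are less than $2M$ apart, so they use different groups.

In the second layer, $w$ returns its $3\times3$ window of $x$ to each sender. This window contains every pixel matched to that sender, which can now evaluate equation (1). Pixels without a match output zero. For a permutation, each $w$ has exactly one sender. ∎

### 5.2. Comparison with Attention

Dynamic sampling is often treated as a form of spatial attention [1, 20]. On the distributions of Theorem 8, consider one hard attention head with values $g(v)$ and scores $2\langle w,f(v)\rangle-\|f(v)\|_2^2$. At every good pixel it selects $u^*$, so its accuracy is at least $1-\delta/2$. For fixed $B$, sampling networks of any fixed depth and unlimited width have accuracy at most $1/2+\delta$ on the same inputs once $n$ is large.

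## 6. Conclusion

We have determined the number of sampling layers needed to compute the backward pass of a warp, up to an additive constant for bi-Lipschitz and smooth deformations. The reductions to a fixed number of warps in [1] cannot be extended to unwarping, even when the continuous warp is exactly orthogonal. The required depth nevertheless grows very slowly, and a single offset per layer attains it.

Our constructions use exact rounding and position-dependent local functions, and we do not claim that training finds them or that they are faster at current image sizes. It also remains open whether the term $\log\log\lambda$ in case 2 of Theorem 8 is necessary, that is, whether unwarping most pixels is cheaper than unwarping all of them.

# Supplementary Material

## A. Window Derivation

*Proof of Lemma 1.* Suppose that each pixel holds the data of all pixels at distance less than an integer $E$. This is initially true with $E=1$.

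Order $0,\dots,n-1$ first by residue modulo $E$ and then by size. Two indices which differ by $jE$ are $|j|$ places apart in this order. One lookup rearranges the image in this order along both axes. The following local layer collects a window of radius $R$, and a second lookup restores the original order. Pixel $v$ now holds the data held by every $v+Ej\in\Omega$ with $j\in\mathbb Z^2$ and $|j|\le R$.

Given $u\in\Omega$ with $|u-v|<(R+1)E$, let $j$ be $(u-v)/E$ rounded coordinatewise toward zero. Then $|j|\le R$, the point $v+Ej$ lies in $\Omega$, and its distance from $u$ is less than $E$.

Two lookups therefore multiply $E$ by $R+1\ge B^{1/4}$. Repeating this until $E>D$ proves the lemma. ∎

## B. Regularity of the Random Warps

Choose a smooth function $\chi$, compactly supported in $(0,1)^2$ and equal to one on $[\gamma,1-\gamma]^2$, with $\|D^j\chi\|=O_j(\gamma^{-j})$. Put $H(x)=\chi(x)x_2$ and

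$$X=(\partial_2H,-\partial_1H).$$

This field is divergence free, equals $(1,0)$ on $[\gamma,1-\gamma]^2$, and satisfies $\|D^jX\|=O_j(\gamma^{-j-1})$. Its flow $\psi_t$ preserves area. For $0\le t\le\gamma$, the flow translates $[2\gamma,1-2\gamma]^2$ by $(t,0)$.

In the coordinate $\xi=x/\gamma$, the map $\psi_t$ is the flow of the field $\gamma X(\gamma\xi)$ for time $t/\gamma^2$. All derivatives of this field are bounded independently of $\gamma$. For $t\le\gamma^2$, the variational equations and Grönwall's inequality bound the derivatives of its displacement by $O_j(t/\gamma^2)$. Returning to $x$ gives

$$
\|D^j(\psi_t-\mathrm{id})\|\le C_r\,t\,\gamma^{-j-1}\qquad(1\le j\le r).
$$

For an active cell $Q$ of level $k<T$, let $\psi_Q$ be $\psi_t$ with $t=z_Q/b_k$, rescaled to $Q$ and extended by the identity. Since $t\le q/\beta\le\gamma^2$, this map translates each inner child by $(z_QL_{k+1},0)$, as required.

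*Proof of Lemma 4.* Set $\eta=1-1/M$ and $C_0=\max(1,C_r/\eta)$. By equation (6), for $1\le j\le r$,

$$
\|D^j(\psi_Q-\mathrm{id})\|
\le C_r\frac{q}{b_k}\gamma^{-j-1}L_k^{1-j}
\le\eta\Big(\frac{L_k}{L_0}\Big)^{r-1}L_k^{1-j}
\le\eta L_0^{1-j}. \tag{13}
$$

Take a point on no cell boundary, and let $Q$ be the smallest active cell of level less than $T$ which contains it. Near this point, all finer factors of $f$ are the identity. The factor $\psi_Q$ maps $Q$ to itself. If $Q$ is not a tile, it is an inner child of its parent, so the next factor translates it within that parent. The same holds at each coarser level.

Near the chosen point, $f$ is therefore $\psi_Q$ plus a constant. By continuity, equation (13) holds everywhere with $f$ in place of $\psi_Q$.

The case $j=1$ and convexity of the image square give

$$(1-\eta)|u-v|\le|f(u)-f(v)|\le(1+\eta)|u-v|,$$

where $1-\eta=1/M$ and $1+\eta\le M$. When $r\ge2$ we have $L_0=n$, so the remaining cases give $\|D^jf\|\le Mn^{1-j}$. ∎

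## C. Context Derivation

*Proof of Lemma 6.* For a fixed string $c$, let $A_c$ be the fraction of good pixels at which the network is right when it is given $c$. Choose $w_1,\dots,w_k$ independently and uniformly from the good pixels. Then $\mathbb E[A_c^k]$ is the probability that the network is right at all of them.

Evaluate these outputs in order. Whenever an evaluation inspects a pixel, reveal its whole tile, and reveal the tile of $w_i$ as well. Each evaluation reveals at most $V+1$ tiles, which determine whether it is right. Since tiles are chosen using only previously revealed data, the unrevealed tiles retain their independent original distributions.

Given the history, $w_i$ lies in a revealed tile with probability at most $k(V+1)/\nu$. Otherwise we may condition on all the other tiles, and the network is right at $w_i$ with probability at most $p$. Hence

$$\mathbb E[A_c^k]\le\big(p+k(V+1)/\nu\big)^k.$$

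However the context is chosen from the input, the accuracy on good pixels is at most

$$
\mathbb E\max_cA_c\le\Big(\sum_c\mathbb E[A_c^k]\Big)^{1/k}\le2^{S/k}\big(p+k(V+1)/\nu\big).\qquad∎
$$
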